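# The ridge function lower bound in the uniform norm for MLP networks with an arbitrary output activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of $n$ continuous ridge functions approximate the unit ball of $C^r$ in $d\ge 2$ variables with worst case uniform error of order $n^{-r/(d-1)}$. We prove that this order is unchanged if the sum is followed by an arbitrary function of one variable, chosen separately for each function approximated. The ridge function lower bound therefore holds, in the uniform norm, for every MLP with a continuous activation function and one unit in its second hidden layer. For $d=2$ we also prove that a second unit in that layer removes the bound. With a suitable analytic, strictly increasing sigmoid, every continuous function is then approximated with an error that decreases geometrically in the number of first layer units.

*Keywords:* Multilayer feedforward perceptron model; Ridge functions; Output activation; Lower bounds; Nomographic functions

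## 1. Introduction

This paper asks how much must be added to the single hidden layer multilayer feedforward perceptron (MLP) model before it escapes the lower bound imposed by ridge functions. We work with continuous hidden units and the uniform norm. We prove that no function applied to the output of the model improves its order of approximation on the usual smoothness classes. We also prove that, in two variables, a sum of two such outputs has a geometric rate on all continuous functions.

A ridge function on $\mathbb R^d$ has the form $g(\mathbf a\cdot\mathbf x)$. Whatever its continuous activation function, a single hidden layer MLP with $n$ units and a linear output computes an element of

$$M_n=\Big\{\sum_{j=1}^n g_j(\mathbf a^j\cdot\mathbf x):\ \mathbf a^j\in\mathbb R^d,\ g_j\in C(\mathbb R)\Big\}.$$

Let $d\ge2$, let $B^d$ be the unit ball, and for an integer $r\ge1$ let $W^r$ be the set of $f\in C^r(B^d)$ whose partial derivatives of order at most $r$ are bounded by $1$. The worst case error of uniform approximation to $W^r$ from $M_n$ has exact order

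$$n^{-r/(d-1)}. \tag{1.1}$$

This is due to Gordon, Maiorov, Meyer and Reisner [5], following Maiorov's theorem [12] in $L^2$. Geuchen, Salanevich, Schavemaker and Voigtlaender [4] obtained the order $n^{-r/(d-\ell)}$ when each summand may depend on $\ell<d$ linear forms.

Maiorov and Pinkus [13] showed that the order (1.1) is attained with an analytic, strictly increasing sigmoid. They also showed that, with the same sigmoid and $6d+3$ units in a second hidden layer, networks of a fixed size are dense in the continuous functions. For $C^\infty$ sigmoids this number was reduced to $2d+2$ in [6,7]. The lower bound thus disappears somewhere between a linear output and a second layer with about $2d$ units.

The first case in between is that of one unit in the second layer or, equivalently, one hidden layer and a nonlinear output. Such a network computes a function of the form

$$h\Big(\sum_{j=1}^n g_j(\mathbf a^j\cdot\mathbf x)\Big). \tag{1.2}$$

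If $h$ is fixed in advance and is smooth with a smooth inverse, a lower bound follows from (1.1) by inverting $h$. This argument is not available for activation functions of the type constructed in [13], whose weights and thresholds in effect select a new $h$ for each function approximated.

The negative results we know of for variable $h$ are qualitative. Arnold [1] and Buck [2] proved that the continuous nomographic functions, given by (1.2) with the $d$ coordinate directions, are nowhere dense. Cheng, Wang and Wang [3] recently showed that for $d=2$ three hidden units with a continuous activation function do not give density. In the other direction, they showed that $d$ first layer units and one second layer unit do give density in two situations: in the uniform norm with a discontinuous activation function, and in $L^p$, $p<\infty$, with a continuous one. A lower bound for (1.2) with arbitrary $h$ must therefore use both the continuity of the $g_j$ and the uniform norm.

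In Section 2 we prove that these two assumptions are enough for the full bound (1.1). Nothing is assumed about $h$, not even measurability, and no logarithmic factor is lost. The same holds for the order $n^{-r/(d-\ell)}$ of [4]. The difficulty is that $h$ may distort values without limit, so a good approximation gives no direct control on the size of the inner sum. We construct an explicit function for which the ordering of the values of the inner sum already forces $n$ to be large.

In Section 3 we take $d=2$ and allow two units in the second layer. For one analytic, strictly increasing sigmoid, the distance from any continuous $f$ to the networks with $20k+4$ first layer units is at most $(27/28)^k\|f\|$. In the plane, then, two is the least number of second layer units with which a continuous activation function can improve on (1.1) in the uniform norm. We do not determine this number for $d\ge3$.

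As in [13], the sigmoid of Section 3 is of no computational value. Its role is to show where lower bounds valid for all continuous activation functions come to an end.

## 2. An arbitrary output activation

We reach the main result by way of two propositions. The first concerns spherical means of ridge functions. The second constructs the function that is hard to approximate.

Fix $1\le\ell<d$ and set

$$M_{n,\ell}=\Big\{\sum_{j=1}^n g_j(A_j\mathbf x):\ A_j\in\mathbb R^{\ell\times d},\ g_j\in C(\mathbb R^\ell)\Big\},$$

so that $M_{n,1}=M_n$. We write $|\mathbf x|$ for the Euclidean norm and $B(R)$ for the closed ball of radius $R$ about the origin. The mean of $G$ over the sphere of radius $|\mathbf x|$ is denoted by $\overline G(\mathbf x)$, and radial functions are also regarded as functions of $s=|\mathbf x|$. In the two propositions and their proofs, $C$ denotes constants depending only on $d$.

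Oskolkov [14] for $d=2$, and Konovalov, Leviatan and Maiorov [10] for general $d$, showed that ridge functions are essentially no better than polynomials for approximating radial functions in $L^2$. We need a version of this principle in which a certain constant is small. The proof uses the annihilating differential operators familiar from [11], together with a sum of squares in the spirit of the quadrature lower bounds of [15].

**Proposition 1.** *Let $G\in M_{n,\ell}$, let $k\ge1$ be an integer, and let $B$ be a ball about the origin. There is a radial polynomial $p$ of degree less than $2k$ such that, in the norm of $L^2(B)$,*

$$\|p\|\le\|G\|,\qquad \|\overline G-p\|^2\le (d-1)!\,n\,k^{\ell-d}\,\|G\|^2 .$$

**Proof.** The homogeneous polynomials of degree $k$ form a space of dimension $D=\binom{k+d-1}{d-1}$. Give it the inner product of normalized surface measure on the unit sphere. The polynomials which vanish on the row spaces of $A_1,\dots,A_n$ form a subspace, whose dimension $m$ satisfies

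$$\eta:=1-\frac mD\le \frac nD\binom{k+\ell-1}{\ell-1}\le (d-1)!\,n\,k^{\ell-d}.$$

Choose an orthonormal basis $q_1,\dots,q_D$ whose first $m$ elements span this subspace, and put

$$P=\frac1D\sum_{i=1}^m q_i^2 .$$

The full sum $\sum_{i=1}^Dq_i^2$ is invariant under rotations and hence equals $D$ on the sphere. Thus $0\le P\le1$ on the sphere, and the mean of $1-P$ is $\eta$. It follows that the mean of $(1-P)^2$ is at most $\eta$.

Let $\psi$ be a radial $C^\infty$ function supported in the interior of $B$. Since $P$ vanishes on the row space of $A_j$, integration by parts shows that $P(\partial)\psi$ is orthogonal to $e^{\mathbf y\cdot A_j\mathbf x}$ for every $\mathbf y\in\mathbb R^\ell$. By the Stone–Weierstrass theorem it is orthogonal to $g_j(A_j\mathbf x)$, and therefore to $G$. The Fourier transform of $\psi$ is radial and $P$ is homogeneous of degree $2k$, so Plancherel's theorem in polar coordinates gives

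$$\|\Delta^k\psi-P(\partial)\psi\|^2\le\eta\,\|\Delta^k\psi\|^2 .$$

Consequently

$$|\langle\overline G,\Delta^k\psi\rangle|=|\langle G,\Delta^k\psi-P(\partial)\psi\rangle|\le\sqrt\eta\,\|G\|\,\|\Delta^k\psi\|. \tag{2.1}$$

Let $Y$ be the closure of the space of all these $\Delta^k\psi$, and let $p$ be $\overline G$ minus its orthogonal projection on $Y$. Then $p$ is radial, $\|p\|\le\|\overline G\|\le\|G\|$, and $\|\overline G-p\|\le\sqrt\eta\,\|G\|$ by (2.1).

It remains to identify $p$. Averaging over rotations shows that $p$ is orthogonal to $\Delta^k\psi$ for all test functions $\psi$, radial or not. Thus $\Delta^kp=0$ inside $B$, and $p$ is real analytic there by elliptic regularity. Its Taylor series at the origin has the form $\sum c_i|\mathbf x|^{2i}$. For $i\ge k$, the function $\Delta^k|\mathbf x|^{2i}$ is a nonzero multiple of $|\mathbf x|^{2i-2k}$, so $c_i=0$. $\square$

We now define the function to be approximated. Let $J\ge23$ be an integer, $R=2^J$ and $L=J+9$. Set

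$$U(\mathbf x)=\log_2\frac{R}{\sqrt{1+|\mathbf x|^2}}+8\cos\pi|\mathbf x| .$$

The cosine supplies the oscillation. The logarithm confines successively higher values to sets of geometrically decreasing volume, and this will take the place of any assumption on $h$.

Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$, equal to $1$ for $|\mathbf x|\le3$ and to $0$ for $|\mathbf x|\ge4$. Fix also an odd, nondecreasing $C^\infty$ function $\vartheta$ on $\mathbb R$, equal to $0$ on $[-4,4]$ and to $1$ on $[5,\infty)$. With $V(\mathbf x)=\chi(\mathbf x/R)U(\mathbf x)$ and $\mathbf z=(4R,0,\dots,0)$, put

$$f_R(\mathbf x)=V(\mathbf x-\mathbf z)-V(\mathbf x+\mathbf z)+L\,\vartheta(x_2/R). \tag{2.2}$$

**Proposition 2.** *There are constants $c_0>0$ and $J_0\ge 23$, depending only on $d$, with the following property. If $J\ge J_0$, $F\in M_{n,\ell}$, and some function $h:\mathbb R\to\mathbb R$ satisfies*

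$$|f_R(\mathbf x)-h(F(\mathbf x))|<\tfrac12$$

*for all $\mathbf x\in B(8R)$, then $n\ge c_0R^{d-\ell}$.*

**Proof.** Write $f=f_R$. We use the hypothesis only through its consequence

$$F(\mathbf x)=F(\mathbf y)\ \Longrightarrow\ |f(\mathbf x)-f(\mathbf y)|<1,\qquad \mathbf x,\mathbf y\in B(8R). \tag{2.3}$$

*The ordering of the values of $F$.* On the $x_2$-axis the first two terms of (2.2) vanish, and $f$ is nondecreasing. Choose points $\mathbf y^{-L},\dots,\mathbf y^L$ of this axis, lying in $B(5R)$, with $f(\mathbf y^i)=i$ and $\mathbf y^0=\mathbf 0$. Put $t_i=F(\mathbf y^i)$. By (2.3), $t_{-L}\ne t_L$. Replacing $F$ by $-F$ if necessary, we assume $t_{-L}<t_L$.

If $t_0\ge t_L$, then $F$ takes the value $t_L$ on the segment $[\mathbf y^{-L},\mathbf y^0]$, where $f\le0$. This contradicts (2.3). The case $t_0\le t_{-L}$ is excluded in the same way. Now let

$$K=\{\mathbf x\in B(8R):|x_2|\le4R\}\cup[\mathbf y^{-L+1},\mathbf y^{L-1}].$$

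We have $|V|\le J+8$, and the first two terms of (2.2) are never both nonzero. Hence $|f|\le L-1$ on $K$, and by (2.3) $F$ omits the values $t_{\pm L}$ there. As $K$ is connected and contains $\mathbf y^0$, we obtain $t_{-L}<F<t_L$ on $K$.

We claim that for $\mathbf x\in K$ and $|i|\le J$,

$$f(\mathbf x)\ge i+1\ \Longrightarrow\ F(\mathbf x)>t_i,\qquad f(\mathbf x)\le i-1\ \Longrightarrow\ F(\mathbf x)<t_i. \tag{2.4}$$

Indeed, if $F(\mathbf x)\le t_i$, then the value $F(\mathbf x)$ is also taken on $[\mathbf y^{-L},\mathbf y^i]$, where $f\le i$. By (2.3), $f(\mathbf x)<i+1$. The second implication is symmetric. Taking $\mathbf x=\mathbf y^{i+1}$ shows in addition that $t_{-J}<\dots<t_J$.

*Passing from $f$ to $U$.* Put

$$G_0(\mathbf x)=F(\mathbf x+\mathbf z)-F(\mathbf x-\mathbf z),\qquad \gamma_i=t_i-t_{-i}.$$

The $\gamma_i$, $|i|\le J$, are increasing, and $\gamma_{-i}=-\gamma_i$. For $|\mathbf x|\le3R$ the points $\mathbf x\pm\mathbf z$ lie in $K$, and $f(\mathbf x\pm\mathbf z)=\pm U(\mathbf x)$. For such $\mathbf x$, (2.4) gives

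$$U(\mathbf x)\ge i+1\ \Longrightarrow\ G_0(\mathbf x)>\gamma_i,\qquad U(\mathbf x)\le i-1\ \Longrightarrow\ G_0(\mathbf x)<\gamma_i. \tag{2.5}$$

Let $G(\mathbf x)$ be the mean of $G_0$ over the ball of radius $\tau=1/27$ about $\mathbf x$. Translating and averaging change the $g_j$ but not the $A_j$, so $G\in M_{n,\ell}$. Since $|\nabla U|\le1+8\pi<27$, we have on $B(2R)$

$$U(\mathbf x)\ge i+2\ \Longrightarrow\ G(\mathbf x)>\gamma_i,\qquad U(\mathbf x)\le i-2\ \Longrightarrow\ G(\mathbf x)<\gamma_i. \tag{2.6}$$

For the rest of the proof $\|\cdot\|$ is the norm of $L^2(B(2R))$. Set $\rho=2^{13}$ and define, for radial $u$,

$$Q(u)=\int_1^{R-1}|u(s)-u(s+1)|^2s^{d-1}\,ds+\int_0^{\rho+1}u(s)^2s^{d-1}\,ds .$$

We shall prove that, whatever the sizes of the $\gamma_i$,

$$0<\|G\|^2\le C\,Q(\overline G). \tag{2.7}$$

*The estimate outside $B(\rho)$.* Let $N_j=2^{J-j}$ and $\Omega_j=\{N_j\le|\mathbf x|\le2N_j\}$ for $0\le j\le J-1$. On $\Omega_j$ the logarithmic term of $U$ lies between $j-2$ and $j$.

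For $1\le j\le J-1$, let $S_j$ be the union of the intervals $[a,a+\frac13]$ over the even integers $a$ with $N_j\le a\le2N_j-2$. The $S_j$ are disjoint subsets of $[1,R-1]$, and $S_j$ has length $N_j/6$. If $s\in S_j$, then the spheres of radii $s$ and $s+1$ lie in $\Omega_j$, and $\cos\pi s\ge\frac12$. Hence $U(s)\ge j+2$ and $U(s+1)\le j-4$. By (2.6),

$$\overline G(s)-\overline G(s+1)>\gamma_j-\gamma_{j-1}=:\delta_j>0 .$$

Squaring and integrating, we find

$$\sum_{j=1}^{J-1}\delta_j^2N_j^d\le6\,Q(\overline G).$$

Since $\gamma_0=0$,

$$\gamma_iN_i^{d/2}=\sum_{j=1}^i2^{-(i-j)d/2}\,\delta_jN_j^{d/2}.$$

This is a convolution with a summable sequence, so Young's inequality gives

$$\sum_{i=1}^{J-1}\gamma_i^2N_i^d\le C\,Q(\overline G).$$

The sets $\Omega_0,\dots,\Omega_{J-13}$ cover $B(2R)\setminus B(\rho)$. On each such $\Omega_j$ we have $|U|\le j+10$, and hence $|G|<\gamma_{j+12}$ by (2.6). The volume of $\Omega_j$ is at most $CN_{j+12}^d$. Therefore

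$$\int_{B(2R)\setminus B(\rho)}G^2\le C\sum_{j=0}^{J-13}\gamma_{j+12}^2N_{j+12}^d\le C\,Q(\overline G). \tag{2.8}$$

*The estimate inside $B(\rho)$.* Here we use positivity. On $B(\rho+1)$ we have $U\ge J-22\ge1$, so $G_0>0$ there by (2.5). For $\mathbf x\in B(\rho)$ it follows that

$$0<G(\mathbf x)\le C\int_{B(\rho+\tau)}G_0\le C\int_{B(\rho+2\tau)}G=C\int_{B(\rho+2\tau)}\overline G .$$

To see the last inequality, note that the integral of $G$ over $B(\rho+2\tau)$ is the integral of $G_0$ against a nonnegative weight which equals $1$ on $B(\rho+\tau)$ and vanishes outside $B(\rho+3\tau)$. By the Cauchy–Schwarz inequality, $G^2\le C\,Q(\overline G)$ on $B(\rho)$. Together with (2.8), this proves (2.7).

*The form $Q$ on polynomials.* Let $p$ be a radial polynomial of degree less than $2k$, where $1\le k\le R$. We show that

$$Q(p)\le C\,\frac kR\,\|p\|^2. \tag{2.9}$$

The operator $u\mapsto-\operatorname{div}\big((4R^2-|\mathbf x|^2)\nabla u\big)$ is symmetric on polynomials in $L^2(B(2R))$. It is triangular in the basis $|\mathbf x|^{2i}$, $0\le i<k$, with diagonal entries $2i(2i+d)$. Hence

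$$\int_{B(2R)}(4R^2-|\mathbf x|^2)|\nabla p|^2\le2k(2k+d)\|p\|^2,$$

and so

$$\int_0^Rp'(s)^2s^{d-1}\,ds\le C\,\frac{k^2}{R^2}\,\|p\|^2. \tag{2.10}$$

As $|p(s)-p(s+1)|^2\le\int_s^{s+1}p'(t)^2\,dt$, the first term of $Q(p)$ is at most the left side of (2.10).

For the second term, integrate the derivative of $(1-s/R)\,p(s)^2s^{d-1}$ over $[0,R]$. The boundary terms vanish because $d\ge2$, and we obtain

$$(d-1)\int_0^R\Big(1-\frac sR\Big)p^2s^{d-2}\,ds\le\frac1R\int_0^Rp^2s^{d-1}\,ds+2\int_0^R|pp'|\,s^{d-1}\,ds\le C\,\frac kR\,\|p\|^2,$$

by (2.10) and the Cauchy–Schwarz inequality. On $[0,\rho+1]$ we have $s^{d-1}\le2(\rho+1)(1-s/R)s^{d-2}$. This proves (2.9).

*Conclusion.* Apply Proposition 1 to $G$ on $B(2R)$, with any $1\le k\le R$. Every radial $u$ satisfies $Q(u)\le C\|u\|^2$, and $Q(\overline G)\le2Q(\overline G-p)+2Q(p)$. After division by $\|G\|^2$, (2.7) and (2.9) give

$$1\le C_0\Big(n\,k^{\ell-d}+\frac kR\Big),$$

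where $C_0\ge1$ depends only on $d$. Take $J_0$ so large that $R\ge2C_0$, and take $k=\lfloor R/(2C_0)\rfloor$. Then $k\ge R/(4C_0)$ and $n\ge k^{d-\ell}/(2C_0)$. $\square$

A change of scale now gives our main result.

**Theorem 3.** *Let $1\le\ell<d$ and $r\ge1$ be integers. There are positive constants $c_1,c_2$, depending only on $d$, $\ell$ and $r$, such that for every $n\ge1$*

$$c_1n^{-r/(d-\ell)}\le\sup_{f\in W^r}\ \inf_{h,F}\ \sup_{\mathbf x\in B^d}|f(\mathbf x)-h(F(\mathbf x))|\le c_2n^{-r/(d-\ell)},$$

*where the infimum is over all $F\in M_{n,\ell}$ and all functions $h:\mathbb R\to\mathbb R$.*

**Proof.** The upper bound holds already with $h(t)=t$. It is the case $p=q=\infty$ of [4, Theorem 1.2].

The function $U$ is $C^\infty$, and each of its derivatives of positive order is bounded independently of $R$. The derivatives of $\chi(\mathbf x/R)$ are supported where $|U|\le11$, and $L\le R$. Thus each derivative of $f_R$ of positive order is bounded independently of $R$, while $|f_R|\le2R$. It follows that

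$$f(\mathbf x)=aR^{-r}f_R(8R\mathbf x)$$

belongs to $W^r$ for some $a=a(d,r)>0$.

Let $J\ge J_0$ be the least integer with $c_0R^{d-\ell}>n$. Then $R$ is at most a constant multiple of $n^{1/(d-\ell)}$. The set of functions $h\circ F$ is preserved by dilations of $\mathbf x$ and by multiplication by constants. By Proposition 2, its distance from $f$ is at least $aR^{-r}/2$. $\square$

**Remark.** The signs of the oscillation alone would not give this order. Choose $O(R^{(d-1)/2})$ unit vectors $\mathbf a^j$ such that $\max_j\mathbf a^j\cdot\mathbf x\ge|\mathbf x|-\frac1{12}$ on $B(R)$. For large $\Lambda$ the sum

$$\sum_je^{\Lambda\,\mathbf a^j\cdot\mathbf x}\cos(\pi\,\mathbf a^j\cdot\mathbf x)$$

has the sign of $\cos\pi|\mathbf x|$ at every point of $B(R)$ where $|\cos\pi|\mathbf x||\ge\frac12$. Indeed, a term of the wrong sign has $\mathbf a^j\cdot\mathbf x\le|\mathbf x|-\frac16$, and is negligible beside the term with the largest exponent. This uses only the square root of the number of ridge functions required by Proposition 2.

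## 3. Two units in the second hidden layer

Let $N_{n,s}(\sigma)$ be the set of functions

$$d_0+\sum_{i=1}^sd_i\,\sigma\Big(\sum_{j=1}^nc_{ij}\,\sigma(\mathbf w^j\cdot\mathbf x-\theta_j)-\beta_i\Big)$$

with arbitrary real parameters. Here $n$ is the total number of first layer units. Norms and distances in this section are uniform. Our aim is the following comparison of $s=1$ with $s=2$.

**Theorem 4.** *Let $d\ge2$ and $r\ge1$. For every continuous $\sigma$ and every $n\ge1$,*

$$\sup_{f\in W^r}\operatorname{dist}\big(f,N_{n,1}(\sigma)\big)\ge c_1n^{-r/(d-1)}. \tag{3.1}$$

*There is a real analytic, strictly increasing $\sigma$, with limits $0$ at $-\infty$ and $1$ at $+\infty$, for which this order is attained for all $d$ and $r$. For $d=2$ the same $\sigma$ satisfies*

$$\operatorname{dist}\big(f,N_{20k+4,\,2}(\sigma)\big)\le\Big(\frac{27}{28}\Big)^k\|f\| \tag{3.2}$$

*for every $f\in C(B^2)$ and every $k\ge1$.*

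The fixed size results of [6,7,13] are deduced from the Kolmogorov Superposition Theorem [9], which in two variables has five terms of the form $g(\varphi_1(x_1)+\varphi_2(x_2))$. We keep only one such term. From Kolmogorov's proof, in the form given by Kahane [8], we borrow the device of perturbing the inner functions so that their sum takes distinct constant values on the squares of a fine grid. In that proof the remaining terms cover the gaps between the squares. We cover the gaps instead by ridge functions whose level lines are almost parallel to them.

Let $I=[-1,1]^2$, let $M_0=\{0\}$, and let $\mathcal S_n$ be the set of functions

$$H(\mathbf x)+g\big(\varphi_1(x_1)+\varphi_2(x_2)\big),\qquad H\in M_n,\quad g,\varphi_1,\varphi_2\in C(\mathbb R).$$

**Proposition 5.** *For every $f\in C(I)$ and $k\ge0$,*

$$\operatorname{dist}(f,\mathcal S_{10k})\le(27/28)^k\|f\|.$$

**Proof.** Suppose that $S=H+g\circ\Phi\in\mathcal S_n$, where $\Phi(\mathbf x)=\varphi_1(x_1)+\varphi_2(x_2)$, and that $e=f-S$ satisfies $\|e\|\le1$. Given $\varepsilon>0$, we shall find $S^*\in\mathcal S_{n+10}$ with $\|f-S^*\|\le\frac{27}{28}+\varepsilon$. The proposition then follows by homogeneity and induction, starting from $S=0$.

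Extend $e$ continuously to $\mathbb R^2$ so that it vanishes outside $(-2,2)^2$, and put $w=\max(-1,\min(1,4e))$. By uniform continuity there is a $\delta\in(0,1]$ such that

$$|e(\mathbf x)|\ge\tfrac12,\quad\|\mathbf y-\mathbf x\|_\infty\le\delta\quad\Longrightarrow\quad w(\mathbf y)=\operatorname{sgn}e(\mathbf x). \tag{3.3}$$

Take equally spaced points $-1=\xi_0<\dots<\xi_m=1$ with spacing $b\le\delta$, to be chosen small below. Set

$$\lambda_\nu=\frac6b\Big(\frac3\delta\Big)^{\nu-1}\quad(\nu=1,\dots,5),\qquad\kappa=\frac\delta{\lambda_5}\le\frac b6,$$

and define

$$H_1(\mathbf x)=\sum_{\nu=1}^5\sum_{j=0}^mw\big(\xi_j,\ x_2+\lambda_\nu(x_1-\xi_j)\big).$$

For each $\nu$ the inner sum is a continuous function of $x_2+\lambda_\nu x_1$. Thus $H_1\in M_5$. Define $H_2\in M_5$ in the same way with the roles of the coordinates exchanged.

Let $\mathbf x\in I$. A term of $H_1$ vanishes when $\lambda_\nu|x_1-\xi_j|\ge3$, and in particular when $|x_1-\xi_j|\ge b/2$. So at most one $j$ contributes, and $|H_1|\le5$.

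Suppose in addition that $|e(\mathbf x)|\ge\frac12$, and let $\alpha=\operatorname{sgn}e(\mathbf x)$. By (3.3), a term equals $\alpha$ when $\lambda_\nu|x_1-\xi_j|\le\delta$. At most one $\nu$ satisfies $\delta<\lambda_\nu|x_1-\xi_j|<3$. The same reasoning applies to $H_2$. Hence, for $i=1,2$,

$$\alpha H_i(\mathbf x)\ge-1,\qquad\text{and}\qquad\alpha H_i(\mathbf x)=5\ \text{ if }\ \min_j|x_i-\xi_j|\le\kappa. \tag{3.4}$$

We next modify $\Phi$. Let $\varphi_i^*$ be continuous, constant on each interval $I_j=[\xi_{j-1}+\kappa,\xi_j-\kappa]$, linear between consecutive intervals, and constant beyond the first and the last. Choose its value on $I_j$ within $b$ of $\varphi_i(\xi_j)$. We can arrange that

$$\Phi^*(\mathbf x)=\varphi_1^*(x_1)+\varphi_2^*(x_2)$$

takes distinct values on the $m^2$ squares $I_j\times I_{j'}$, since this only requires the chosen values to avoid finitely many hyperplanes. As $b\to0$, $\Phi^*$ tends to $\Phi$ uniformly on $I$. Fix $b$ so that

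$$\|g\circ\Phi^*-g\circ\Phi\|\le\varepsilon .$$

There is a continuous $g^*$ with $|g^*|\le3$ such that, on each square, $g^*\circ\Phi^*$ equals the value of $3w$ at the center of that square. Put

$$T=H_1+H_2+g^*\circ\Phi^*,$$

so that $|T|\le13$ on $I$.

Suppose that $|e(\mathbf x)|\ge\frac12$. If $\mathbf x$ lies in one of the squares, then (3.3) and (3.4) give $\alpha T(\mathbf x)\ge-1-1+3=1$. Otherwise one coordinate of $\mathbf x$ is within $\kappa$ of some $\xi_j$, and $\alpha T(\mathbf x)\ge5-1-3=1$. In both cases

$$\frac12-\frac{13}{28}\le\alpha\Big(e(\mathbf x)-\frac{T(\mathbf x)}{28}\Big)\le\frac{27}{28}.$$

Where $|e|<\frac12$ we have $|e-T/28|\le\frac12+\frac{13}{28}=\frac{27}{28}$. Therefore

$$S^*=H+\frac{H_1+H_2}{28}+\Big(g+\frac{g^*}{28}\Big)\circ\Phi^*$$

belongs to $\mathcal S_{n+10}$ and has the required error. $\square$

**Proof of Theorem 4.** Every element of $N_{n,1}(\sigma)$ has the form (1.2). So (3.1) is the case $\ell=1$ of Theorem 3.

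To obtain $\sigma$ we apply the idea of [13] to its logarithmic derivative. Let $u_1,u_2,\dots$ list the polynomials with rational coefficients that are positive on $[-1,1]$, each occurring infinitely often. Choose a positive continuous $v_0$ on $\mathbb R$ with

$$v_0(t-3j)=u_j(t)\quad(|t|\le1,\ j\ge1),\qquad v_0(t)=e^{-t}\quad(t\ge0).$$

By Whitney's theorem [16], a continuous function on $\mathbb R$ can be approximated by a real analytic one to within any prescribed positive continuous error function. Take a real analytic $v$ with $|v(t)-v_0(t)|<v_0(t)/(2+|t|)$, and set

$$\sigma(t)=\exp\Big(-\int_t^\infty v\Big).$$

This function is real analytic and strictly increasing, and it tends to $1$ at $+\infty$. It tends to $0$ at $-\infty$ because $u_j\equiv1$ for infinitely many $j$.

If $j\to\infty$ through the indices for which $u_j=u$, then

$$\frac{\sigma(t-3j)}{\sigma(-1-3j)}\longrightarrow\exp\int_{-1}^tu$$

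uniformly on $[-1,1]$. Let $q$ be a polynomial with $q>0$ and $q'>0$ on $[-1,1]$. Taking $u$ close to $q'/q$, we see that $q$ is a uniform limit of multiples of translates of $\sigma$. After an affine change of variable this gives:

(a) A polynomial which is positive and has positive derivative on a compact interval is a uniform limit there of functions $c\,\sigma(at-\theta)$.

On a compact interval every polynomial is a difference of two such polynomials. By the Weierstrass theorem it follows that:

(b) On compact sets, each element of $M_n$ is a uniform limit of linear combinations of $2n$ functions $\sigma(\mathbf w\cdot\mathbf x-\theta)$.

Let $F\in M_n$. Apply (a) to $t+E$, with $E$ large, on an interval containing $F(B^d)$, and take $d_0=-E$. Then approximate $F$ by (b). Since $\sigma$ is uniformly continuous, $F$ lies in the closure of $N_{2n,1}(\sigma)$. By (1.1), the order in (3.1) is attained.

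Finally, let $d=2$, and extend $f$ to $I$ without increasing its norm. By Proposition 5 it suffices to show that each $H+g\circ\Phi\in\mathcal S_{10k}$ lies in the closure of $N_{20k+4,2}(\sigma)$. We may assume that $g$ is a polynomial. Write

$$H+g\circ\Phi=q_1(H+\Lambda\Phi)-q_2(\Phi),\qquad q_1(t)=t+E,\quad q_2(t)=\Lambda t-g(t)+E .$$

Choose first $\Lambda$ and then $E$ so large that (a) applies to $q_1$ and $q_2$ on intervals containing the ranges of their arguments. This provides the two second layer units. Their inputs are linear combinations of $H\in M_{10k}$ and $\Phi\in M_2$, which by (b) can be approximated using $20k+4$ first layer units in all. Uniform continuity of $\sigma$ now gives (3.2). $\square$

**Remark.** Since $h$ is arbitrary in Theorem 3, the bound (3.1) holds for networks of any depth, without skip connections, whose first hidden layer is continuous and whose second has one unit. Fewer than $d$ first layer units never give density [3]. Hence, for every $d\ge2$, uniform density with a continuous activation function and no skip connections requires at least $d+2$ hidden units. The case $d=2$ is in [3].

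Estimate (3.2) does not assert density for a fixed number of first layer units. We do not know whether two second layer units can achieve this in the plane, or whether they improve on the order (1.1) when $d\ge3$.
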